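\documentclass[aps,prl,twocolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Scr}{\mathcal{S}}
\newcommand{\Free}{\mathsf{F}}
\newcommand{\Bd}{\mathsf{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Fast concentration forces the Scrooge ensemble in random product bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Scrooge-random states fluctuate universally, yet concentrate exponentially once a few qubits are discarded. We prove a converse. We consider arbitrary pure states of qubits in the thermodynamic limit, measured in single-qubit bases drawn independently from a continuous density. Let $D_r$ be the change in the conditional state of a random qubit when an $r$-th random outcome is lost. Suppose that some moment of $D_r$ is $\mathcal O(\lambda^r)$ with $\lambda<1/2$. Then, given all but $M$ random outcomes, the projected ensemble on any fixed finite subsystem approaches the Scrooge ensemble of its own mean as $M\to\infty$. Nothing is assumed about the dynamics, the temperature, or design properties. The constant $1/2$ is optimal. When the conditional single-qubit states are uniformly mixed, the condition is also necessary, and so characterizes Scrooge behavior in this setting. The results are asymptotic and give no rate of convergence.
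\end{abstract}

\maketitle

When most qubits of a many-body pure state are measured, the remainder is left in a random pure state. In a wide range of systems the distribution of this state is believed to be universal. It should be a Scrooge ensemble~\cite{JRW}, conditioned on whatever coarse information the measurement reveals~\cite{Goldstein,Cotler,Mark}. This behavior is known as deep thermalization. It has been proposed for chaotic Hamiltonians at finite temperature~\cite{Mark} and for constant-depth circuits~\cite{Liu}.

Which states behave in this way? Beyond solvable models~\cite{HoChoi}, the general theorems known to us put many-body randomness into their hypotheses. They use a typical state or a globally scrambled measurement basis~\cite{Goldstein,Cotler,WR}, a $2k$-design to obtain a $k$-design~\cite{Mok}, or an ensemble that is unitarily invariant within eigenspaces~\cite{Wang}. None gives a necessary and sufficient condition for a single, given state. When ordinary thermalization implies deep thermalization is listed as an open question in a recent review~\cite{Review}.

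A candidate condition appears in the work of McGinley and Schuster~\cite{MS}. They showed that the fluctuations of a Scrooge-random state are suppressed exponentially in the number of discarded qubits, for backgrounds of finite conditional entropy density. They also asked for a sharper characterization of when the ensemble emerges. Concentration looks like a poor basis for such a characterization. It is only an upper bound, and it says nothing directly about the case where no qubit is discarded.

In this work, we show that concentration does determine the fluctuations, provided it is fast enough. Throughout, we treat fixed finite subsystems, random product bases, and the thermodynamic limit. We have three main results.

First, we attach to a sequence of pure states a number $\Lambda\in[0,1]$, which measures how fast the conditional state of \emph{one} qubit settles as outcomes are lost. We prove that $\Lambda<1/2$ implies Scrooge statistics to all orders (Theorem~\ref{thm:main}).

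Second, we show that this threshold is sharp (Theorem~\ref{thm:sharp}). For uniformly mixed backgrounds, Scrooge statistics hold if and only if $\Lambda=0$. No value in $(0,1/2)$ occurs, and $1/2$ is attained.

Finally, we draw consequences for output distributions. One central moment bound on marginal probabilities, around a background that is stable under erasure, gives the generalized Scrooge ensemble of Ref.~\cite{Mark}. The conditional mutual information formula of Ref.~\cite{MS} holds on random subsets of every state with $\Lambda<1/2$.

\emph{Background.}---Let $g$ be a centered complex Gaussian vector with covariance $\rho$. The Scrooge ensemble $\Scr_\rho$ is the law of $g/\|g\|$ after reweighting by $\|g\|^2$~\cite{JRW,Goldstein}. We compare ensembles in the Wasserstein distance $W$ induced by the trace norm. The $k$-th moments of two ensembles then differ by at most $kW$ in trace norm.

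Let $\Psi^{(n)}$ be pure states, fixed or random, of $n$ qubits and a system $A$ of fixed finite dimension. Each qubit is measured in a basis $\{\phi,\phi^\perp\}$, with $\phi$ drawn independently from a fixed distribution $\nu$ on the Bloch sphere. We assume that $\nu$ has a continuous density and, without loss of generality, is symmetric under $\phi\to\phi^\perp$. This covers Haar-random local bases, and also the computational basis with arbitrarily small random misalignments.

Label the qubits in a uniformly random order. Let $\Psi_m$ be the state left on $A$ and the qubits $[m]=\{1,\dots,m\}$ after all others are measured. A \emph{thermodynamic limit} is a subsequence of sizes along which the law of $\Psi_m$ converges for every $m$. One always exists by compactness, and $n\to\infty$ will refer to it. We write $\xi|_X$ for the marginal of a state $\xi$ on $X$.

\emph{Concentration under erasure.}---An observer who has lost the outcomes of qubits $2,\dots,r$ assigns the state $\Psi_r|_1$ to qubit 1. Losing one more changes it by
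\begin{equation}
D_r=\big\|\Psi_r|_1-\Psi_{r+1}|_1\big\|_1 .
\end{equation}
\begin{definition}
The erasure exponent of a thermodynamic limit is
\begin{equation}
\Lambda=\inf_{k\ge1}\ \limsup_{r\to\infty}\Big(\lim_{n\to\infty}\E D_r^k\Big)^{1/r}.
\end{equation}
\end{definition}
Thus $\Lambda<1/2$ says that $D_r$ is exponentially small, at any rate, outside an event of probability $\mathcal O(\lambda^r)$ with $\lambda<1/2$. Haar-random states have $\E D_r^k=\mathcal O(2^{-kr/2})$, so the condition allows fluctuations exponentially larger than theirs.

No background state needs to be supplied, because every thermodynamic limit has its own. Let $\F_\infty$ be the information that survives the loss of any finite number of outcomes. The Supplementary Material (SM) defines it precisely and shows that, almost surely,
\begin{equation}\label{eq:bg}
\lim_{M\to\infty}\Psi_M|_{A\cup[m]}=\sigma_A\otimes\sigma_1\otimes\dots\otimes\sigma_m=:\rho_m .
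\end{equation}
We call this random, $\F_\infty$-measurable product state the \emph{background}. It is \emph{uniformly mixed} if $\tr\sigma_j^2\le c$ almost surely, for a constant $c<1$.

\emph{Emergence of the Scrooge ensemble.}---Our main result is the following.

\begin{theorem}\label{thm:main}
Consider a thermodynamic limit of pure states with $\Lambda<1/2$, and fix $m\ge0$.

(a) Conditional on $\F_\infty$, the law of $\Psi_m$ is $\Scr_{\rho_m}$.

(b) Fix all measurement bases and all outcomes outside $[M]$. Let $\mathcal E_M$ be the ensemble on $A\cup[m]$ generated by the other $M-m$ outcomes, and $\bar\rho_M$ its mean. Then
\begin{equation}
\lim_{M\to\infty}\lim_{n\to\infty}\E\,W(\mathcal E_M,\Scr_{\bar\rho_M})=0 .
\end{equation}
\end{theorem}

By part (b), the conclusion holds for most \emph{fixed} product bases, where the Born rule is the only source of randomness. The hypothesis does not mention $A$.

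The proof has three steps. We first form the mixed state $\Gamma$ that results from flipping one outcome at an unknown location. Its purity on $r$ qubits is an average of squared two-qubit correlators with $r$ outcomes lost, and so is exponentially small.

The second and central step shows that $\Gamma$ equals the background. In other words, one error produces white noise, a property familiar from random circuits~\cite{DHB}. We decompose $\Gamma$ as finely as an entropic constraint allows. In each component, a qubit either factors out (it is \emph{free}) or shares no information with the purifying system (it is \emph{bound}). Suppose a fraction $p>0$ of qubits are bound. A random set of $r$ qubits is entirely bound with probability $p^r$, and then $\Gamma$ is too pure there. It is entirely free with probability $(1-p)^r$, and then erasing it has too little effect. One of these probabilities is at least $2^{-r}$, which is the origin of the threshold.

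In the last step, small rotations of the measurement bases move the post-measurement vector with covariance $\Gamma$. Since $\Gamma$ is constant, this motion has an Ornstein--Uhlenbeck generator, and the vector is Gaussian.

Three ideas are borrowed. That conditioning on measurements decouples random sites, as in Eq.~\eqref{eq:bg}, is the principle behind Ref.~\cite{BH}. The maximal decomposition is in the spirit of the pinning lemma~\cite{Montanari}. The last step is Stein's method, in a form close to Meckes' treatment of Laplace eigenfunctions~\cite{Meckes}.

\emph{Sharpness of the threshold.}---We complement Theorem~\ref{thm:main} with a converse and two examples.

\begin{theorem}\label{thm:sharp}
(a) If the conclusion of Theorem~\ref{thm:main}(a) holds for all $m$ and the background is uniformly mixed, then $\Lambda=0$. For uniformly mixed backgrounds, that conclusion is therefore equivalent to $\Lambda<1/2$, and $\Lambda\notin(0,1/2)$.

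(b) A product of two independent Haar-random states on $n/2$ qubits each has $\sigma_j=I/2$ and $\Lambda=1/2$, and its $\Psi_2$ is not Haar-random.

(c) There is an ensemble of Gutzwiller-projected Slater determinants with $\E\|\Psi_r|_1-I/2\|_1=\mathcal O(r^{-1/2})$, for which the law of $\Psi_m$ is singular to the Haar measure for all $m\ge7$.
\end{theorem}

Part (a) is a gap theorem: for uniformly mixed backgrounds, concentration just beyond the threshold improves itself to $\Lambda=0$. Part (b) shows that exponential decay of every moment is not enough. Part (c) is a spin analogue of free-fermion projected ensembles~\cite{Lucas,FHH} that survives Haar-random local bases.

The heuristic argument of Ref.~\cite{Liu} starts from the observation that a conditional reduced state stops changing as more qubits are measured. By Eq.~\eqref{eq:bg}, such a plateau occurs for every state in our setting. The examples show that it does not suffice alone, and Theorem~\ref{thm:main} gives a rate of approach that does.

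\emph{Output distributions.}---Often one has a candidate background $\omega^{(n)}$. Define conditional states $\omega_m$ from it as above. Call it \emph{stable} if $\E\|\omega_m-\omega_r|_{A\cup[m]}\|_1\to0$ as $n\to\infty$, for $m\in\{0,1\}$ and each $r\ge1$. Product states are stable.

\begin{corollary}\label{cor:gse}
Let $A$ consist of qubits and let $\omega^{(n)}$ be stable. Let $X_r$ be the ratio of the outcome probabilities of $\Psi^{(n)}$ and $\omega^{(n)}$ when all qubits outside $[r]$, including $A$, are measured. Suppose that for some $k>1$, $\lambda<1/2$ and $C$,
\begin{equation}\label{eq:central}
\limsup_{n\to\infty}\E_\omega|X_r-1|^k\le C\lambda^r\quad\text{for all }r\ge1,
\end{equation}
with outcomes drawn from $\omega^{(n)}$. Then, on average over the bases, the $W$-distance between the projected ensemble of $\Psi^{(n)}$ on $A$ and $\sum_xp^\omega(x)\,\Scr_{\omega_{A|x}}$ tends to zero.
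\end{corollary}

Here $x$ ranges over outcome strings outside $A$, and $\omega_{A|x}$ is the conditional state. Equation~\eqref{eq:central} is a central-moment form of the concentration of marginal probabilities in Ref.~\cite{MS}.

\begin{corollary}\label{cor:cmi}
Let $A$ be trivial and $\Lambda<1/2$. Let $T,T'$ be disjoint random sets of qubits of fixed sizes. The average mutual information of their outcomes, conditioned on the bases and all other outcomes, tends to
\begin{equation}
\E\big[Q(\sigma_T)+Q(\sigma_{T'})-Q(\sigma_{T\cup T'})\big],
\end{equation}
where $Q$ is the subentropy and $\sigma_T=\bigotimes_{j\in T}\sigma_j$. For a uniformly mixed background this approaches $(1-\gamma_{\rm E})/\ln2\approx0.61$ bits as both sets grow, where $\gamma_{\rm E}$ is Euler's constant.
\end{corollary}

\emph{Outlook.}---In random product bases, our results reduce deep thermalization to an upper bound on a single-qubit quantity. We have not verified that bound for any particular Hamiltonian or shallow circuit, and doing so is the natural next step. Our proof uses compactness, so it gives no rates and does not reach subsystems that grow with $n$. Can it be made quantitative? It would also be interesting to classify the states with $\Lambda\ge1/2$. The examples suggest that $\Lambda<1$ corresponds to finitely many Scrooge-random clusters, and that other universality classes require slower than exponential concentration.

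\onecolumngrid
\newpage
\setcounter{secnumdepth}{2}
\begin{center}
\large\bfseries Supplementary Material: Fast concentration forces the Scrooge ensemble in random product bases
\end{center}

\section{Thermodynamic limits of measured states}\label{sec:chains}

In this section, we construct the limiting process and its background. Logarithms are natural. Constants $C$ may change from line to line, but never depend on the sets of qubits involved.

Put $\mu=2\nu$, so that $\int\ket\phi\!\bra\phi d\mu=I$. For an operator $\xi$, we write $\xi(\phi)=\bra\phi\xi\ket\phi$, which is an operator on the unmeasured factors. We record a measurement by its outcome vector $\phi$, which also identifies the basis. Its law is $\tr\xi(\phi)\,\mu(d\phi)$.

We use two properties of $\mu$. First, if $\xi\succeq0$ is nonzero, then $\tr\xi(\phi_T)>0$ for almost all outcomes $\phi_T$ on a set $T$ of qubits, by analyticity. Second, the projectors in the support of $\mu$ span all $2\times2$ matrices. So there is a bounded matrix function $B$ with $Y=\int B(\phi)\otimes Y(\phi)\,d\mu$ for every $Y$, and hence
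\begin{equation}\label{eq:IC}
\|Y\|_1\le C^{|T|}\int\|Y(\phi_T)\|_1\,d\mu^{\otimes T}.
\end{equation}

\subsection{Chains}

\begin{definition}
A chain is a sequence of laws of random density matrices $\Xi_m$ on $A\cup[m]$, $m\ge0$, with two properties. Each law is invariant under permutations of the qubits, and measuring the last qubit of $\Xi_{m+1}$ gives the law of $\Xi_m$.
\end{definition}

By dominated convergence, measuring a qubit acts continuously on laws in the weak topology. A thermodynamic limit is therefore a chain of pure states, and the moments of $D_r$ converge to their values in this chain.

Kolmogorov's theorem puts all the $\Xi_m$ and all outcomes $\phi_1,\phi_2,\dots$ on one probability space. For finite $U\subseteq[M]$, let $\Xi_U$ be the normalization of $\Xi_M(\phi_{[M]\setminus U})$. It does not depend on $M$. Let $\F_U$ be generated by the $\Xi_V$ with $V\supseteq U$ and the $\phi_j$ with $j\notin U$. Put $\F_m=\F_{[m]}$ and $\F_\infty=\bigcap_m\F_m$. Given $\F_V$, the outcomes on $V$ follow the Born rule for $\Xi_V$. Thus
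\begin{equation}\label{eq:mart}
\E[\Xi_U\mid\F_V]=\Xi_V|_{A\cup U}\qquad(U\subseteq V).
\end{equation}
By reverse martingale convergence, $\Xi_M|_{A\cup U}$ converges almost surely to the background $\rho_U=\E[\Xi_U\mid\F_\infty]$.

The whole process is invariant under finite permutations of the qubits. We use two consequences of de Finetti's theorem~\cite{Kallenberg}. Averages of an exchangeable sequence in $L^p$, $1\le p<\infty$, converge almost surely and in $L^p$; we write $\avg_a$ for the limit. An exchangeable random set of qubits has a density, and is almost surely empty when that density is zero.

\subsection{The background}

\begin{lemma}\label{lem:product}
In every chain, $\rho_U=\sigma_A\otimes\sigma_U$ with $\sigma_U=\bigotimes_{j\in U}\sigma_j$.
\end{lemma}
\begin{proof}
Let $X=A\cup[j-1]$ and $M>j$. Swapping qubits $j$ and $M$ gives
\[
\E\big\|\Xi_{[M]\setminus j}|_X-\Xi_M|_X\big\|_1=\E\big\|\Xi_{M-1}|_X-\Xi_M|_X\big\|_1\longrightarrow0 .
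\]
The left side equals $\E\int\|Y_M(\phi_j)\|_1d\mu$, where $Y_M=\Xi_M|_{X\cup j}-\Xi_M|_X\otimes\Xi_M|_j$. By Eq.~\eqref{eq:IC}, the background factorizes between $X$ and $j$. Induct on $j$.
\end{proof}

In particular, the outcomes are independent given $\F_\infty$. Also, if $\sigma_j$ is pure then $\Xi_U|_j=\sigma_j$ for all $U\ni j$, because a pure state is not a nontrivial average of states.

From here to the end of Section~\ref{sec:main}, $\Psi$ is a chain of pure states with $\E D_r^k\le C\lambda^r$, where $k\ge1$ and $\lambda<1/2$.

\begin{lemma}\label{lem:multi}
For disjoint finite sets $R,T$, we have $\E\|\Psi_{R\cup T}|_T-\sigma_T\|_1^k\le C^{|T|+1}\lambda^{|R|}$.
\end{lemma}
\begin{proof}
Summing the increments $D_r,D_{r+1},\dots$ in $L^k$ gives $\E\|\Psi_r|_1-\sigma_1\|_1^k\le C\lambda^r$. Take $T=[m]$ and measure its qubits in decreasing order. Replacing one conditional distribution at a time,
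\[
\int\big|(\Psi_{R\cup T}|_T-\sigma_T)(\phi_T)\big|\,d\mu^{\otimes T}\le\sum_{j\le m}\E\Big[\big\|\Psi_{R\cup[j]}|_j-\sigma_j\big\|_1\,\Big|\,\F_{R\cup T}\Big].
\]
Each term has $L^k$ norm at most $C\lambda^{|R|/k}$. Now apply Eq.~\eqref{eq:IC}.
\end{proof}

\section{The state left by one flipped outcome}\label{sec:flip}

In this section, we build a chain $\Gamma$ of mixed states from $\Psi$. We show that it concentrates as fast as $\Psi$ does, and that it is highly mixed.

\subsection{Construction}

Choose the computational basis so that $\nu$ has positive density at $\ket0$. Use the coordinate
\[
\bra{\phi(z)}=\frac{\bra0+z\bra1}{\sqrt{1+|z|^2}} .
\]
On a small closed disc about $0$, we have $d\mu=(1+|z|^2)\kappa(z)\,d^2z$ with $\kappa$ continuous and positive. Let $\theta$ be the square of a nonzero smooth real function supported inside this disc. For each qubit $a$, define
\[
q_a(z)=(1+|z|^2)\,\sigma_a(\phi(z)),\qquad
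\bra{\chi_a}=\frac{\bra1}{\sqrt{1+|z|^2}}-(\partial_z\log q_a)\bra{\phi(z)} .
\]
These are evaluated at the coordinate $z$ of the outcome $\phi_a$. Direct calculation gives
\begin{equation}\label{eq:chi}
\bra{\chi_a}\sigma_a\ket{\phi_a}=0,\qquad
K_a:=\frac{\sigma_a(\chi_a)}{\sigma_a(\phi_a)}=\partial_z\partial_{\bar z}\log q_a=\frac{\det\sigma_a}{q_a^2}.
\end{equation}
When $\sigma_a=I/2$, the vector $\chi_a$ is proportional to the opposite outcome $\phi_a^\perp$.

Fix $b>0$ and call $a$ \emph{active} if $\sigma_a\succeq bI$. For active $a$ with outcome in the disc, put
\[
\beta_a=\frac{\theta}{q_a\kappa},\qquad\beta_a'=\frac{\partial_{\bar z}\theta}{q_a\kappa}.
\]
Otherwise put $\beta_a=\beta_a'=0$; such qubits contribute zero to all weighted averages below. These weights are chosen for the integration by parts in Section~\ref{sec:main}. They satisfy $\beta_a\le C$ and $|\beta'_a|^2\le C\beta_a$. Where $\beta_a\neq0$, we have $\|\chi_a\|\le C$ and $1/C\le K_a\le C$. Constants may now depend on $b$.

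For $a\notin U$, fix the phase of $\ket{\Psi_{U\cup a}}$ so that $\braket{\phi_a|\Psi_{U\cup a}}$ is a positive multiple of $\ket{\Psi_U}$. Define
\begin{equation}
w_U^a=\frac{\braket{\chi_a|\Psi_{U\cup a}}}{\|\braket{\phi_a|\Psi_{U\cup a}}\|},\qquad
\tilde\Gamma_U=\avg_a\beta_a\,w_U^aw_U^{a\dagger},\qquad t=\avg_a\beta_aK_a .
\end{equation}
The Born weight cancels the denominator, so
\begin{equation}\label{eq:cancel}
\E\big[\beta_aw_U^aw_U^{a\dagger}\mid\F_{U\cup a}\big]=\int\beta_a\,\Psi_{U\cup a}(\chi_a)\,d\mu(\phi_a),
\end{equation}
which has trace at most $C$. Hence $\tilde\Gamma_U$ exists, and it is $\F_U$-measurable.

Given $\F_\infty$, the variables $\beta_aK_a$ are bounded and independent. So $t$ is $\F_\infty$-measurable, and $t>0$ exactly when the active qubits have positive density. Lemma~\ref{lem:product} and Eq.~\eqref{eq:cancel} give
\begin{equation}\label{eq:mean}
\E[\tilde\Gamma_U\mid\F_\infty]=t\rho_U .
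\end{equation}
For $U\subseteq V$ and $a\notin V$, up to a phase independent of $a$,
\begin{equation}\label{eq:consistent}
w_U^a=\frac{\bra{\phi_{V\setminus U}}w^a_V}{\|\braket{\phi_{V\setminus U}|\Psi_V}\|},
\qquad\text{and so}\qquad
\tilde\Gamma_U=\frac{\tilde\Gamma_V(\phi_{V\setminus U})}{\tr\Psi_V(\phi_{V\setminus U})}.
\end{equation}

Fix $t_0>0$ with $\PP(t\ge t_0)>0$. Let $\QQ$ be the probability measure proportional to $\mathbf 1\{t\ge t_0\}\tr\tilde\Gamma_\emptyset\cdot\PP$, and put $\Gamma_U=\tilde\Gamma_U/\tr\tilde\Gamma_U$. By Eq.~\eqref{eq:consistent}, the density of $\QQ$ on $\F_V$ is proportional to $\mathbf 1\{t\ge t_0\}\tr\tilde\Gamma_V$. Under $\QQ$ and given $\F_V$, the outcomes on $V$ follow the Born rule for $\Gamma_V$. Thus $\Gamma$ is a chain under $\QQ$. Its background is again $\rho_U$, since $\tilde\Gamma_M|_{A\cup U}=\E[\tilde\Gamma_U\mid\F_M]\to t\rho_U$.

\subsection{Concentration and mixedness}

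\begin{lemma}\label{lem:flip}
For disjoint finite sets $R,T$ and $0<\zeta<1$,
\begin{align}
\QQ\big(\|\Gamma_{R\cup T}|_T-\sigma_T\|_1>\zeta\big)&\le C^{|T|+1}\zeta^{-k-2}\lambda^{|R|},\label{eq:G1}\\
\QQ\big(\|\Gamma_R\|_\infty>\zeta\big)&\le C\zeta^{-k-2}\lambda^{|R|}.\label{eq:G2}
\end{align}
\end{lemma}
\begin{proof}
By rescaling, it suffices to treat small $\zeta$ with threshold $C\zeta$. Put $U=R\cup T$. Call $a\notin U$ \emph{bad} if $\|\Psi_{U\cup a}|_{T\cup a}-\sigma_{T\cup a}\|_1>\zeta$. If $a$ is not bad, then $\beta_a(w_U^aw_U^{a\dagger})|_T$ is within $C\zeta$ of $\beta_aK_a\sigma_T$ in trace norm. Let
\[
Z=\avg_a\mathbf 1\{a\text{ bad}\}\,\beta_a\big(\|w_U^a\|^2+K_a\big).
\]
Then
\begin{equation}\label{eq:Z}
\big\|\tilde\Gamma_U|_T-t\sigma_T\big\|_1\le C\zeta+Z .
\end{equation}
Badness is $\F_{U\cup a}$-measurable. Equation~\eqref{eq:cancel} and Lemma~\ref{lem:multi} therefore give $\E Z\le C\,\PP(a\text{ bad})\le C^{|T|+1}\zeta^{-k}\lambda^{|R|}$. Since $\tr\tilde\Gamma_U\le C+Z$, every event $\mathcal A\in\F_U$ satisfies
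\begin{equation}\label{eq:PQ}
\QQ(\mathcal A)\le C\big(\PP(\mathcal A)+\E Z\big).
\end{equation}
Apply this and Markov's inequality to $\{Z>\zeta\}$. Off that event, Eq.~\eqref{eq:Z} and $t\ge t_0$ give $\|\Gamma_U|_T-\sigma_T\|_1\le C\zeta$. This proves Eq.~\eqref{eq:G1}.

For Eq.~\eqref{eq:G2}, take $T=\emptyset$. For $a\ne a'$, let $\xi=\Psi_{R\cup\{a,a'\}}|_{\{a,a'\}}$. Then
\[
\big|\braket{w_R^{a'}|w_R^a}\big|=\frac{|\bra{\chi_a\phi_{a'}}\xi\ket{\phi_a\chi_{a'}}|}{\bra{\phi_a\phi_{a'}}\xi\ket{\phi_a\phi_{a'}}}.
\]
By Eq.~\eqref{eq:chi}, this is at most $C\zeta$ if $\beta_a\beta_{a'}\neq0$ and $\|\xi-\sigma_a\otimes\sigma_{a'}\|_1\le\zeta$. Let $Z'$ be the lower density of pairs that violate the last inequality. Fatou's lemma and Lemma~\ref{lem:multi} give $\E Z'\le C\zeta^{-k}\lambda^{|R|}$.

Qubits that are not bad have $\beta_a\|w^a_R\|^2\le C$. Their contribution to $\tilde\Gamma_R$ thus has squared Hilbert--Schmidt norm at most $C(\zeta^2+Z')$. The bad qubits contribute trace at most $Z$. On $\{Z\le\zeta,\ Z'\le\zeta^2\}$ we get $\|\tilde\Gamma_R\|_\infty\le C\zeta$ and $\tr\tilde\Gamma_R\ge t_0-C\zeta$. Equation~\eqref{eq:PQ} and Markov's inequality bound the complement.
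\end{proof}

\section{Rigidity of highly mixed chains}\label{sec:rigid}

In this section, we prove the central step. It concerns an arbitrary chain, and we write $\PP$ and $\E$ for its probabilities.

\begin{proposition}\label{prop:rigid}
Let $\Gamma$ be a chain with background $\sigma_A\otimes\sigma_U$ that obeys Eqs.~\eqref{eq:G1} and~\eqref{eq:G2} with $\lambda<1/2$. Then $\Gamma_U=\sigma_A\otimes\sigma_U$ almost surely, for all finite $U$.
\end{proposition}

\subsection{A maximal decomposition}

Let $\xi$ be a state that includes qubit 1, and let $E$ purify it. Let $\ell(\xi)$ be the expected drop in the von Neumann entropy $S$ when qubit 1 is measured and removed. The measurement has rank one, so $E$ still purifies what remains. Hence $\ell(\xi)=I(\phi_1:E)\ge0$. For a qubit state $\sigma$, put $h(\sigma)=-\int\sigma(\phi)\log\sigma(\phi)\,d\mu$, which is continuous and concave. Then $h(\xi|_1)-\ell(\xi)$ is the conditional entropy $H(\phi_1|E)$.

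For a chain $\Xi$ with single-qubit backgrounds $\gamma_j$, set
\[
\eta_m(\Xi)=\E\big[h(\Xi_m|_1)-\ell(\Xi_m)\big].
\]
Strong subadditivity, applied to a purification of $\Xi_{m+1}$, gives $H(\phi_1|E,\phi_{m+1})\le H(\phi_1|E)$. So $\eta_m(\Xi)$ increases to a finite limit $\eta(\Xi)$. Since $\E S(\Xi_m)=\E S(\Xi_0)+\sum_{l\le m}\E\,\ell(\Xi_l)$, we obtain
\begin{equation}\label{eq:density}
\lim_{m\to\infty}\frac{\E S(\Xi_m)}m=\E h(\gamma_1)-\eta(\Xi).
\end{equation}

A \emph{refinement} of $\Gamma$ is a sequence of permutation-invariant laws of pairs of states $(\Gamma_m,\Xi_m)$ such that:
\begin{enumerate}
\item $\Gamma_m$ has its given law, and $\E[\Xi_m\mid\Gamma_m]=\Gamma_m$;
\item drawing $\phi_{m+1}$ by the Born rule for $\Xi_{m+1}$, and conditioning both states on it, gives the law at level $m$;
\item $\eta_m(\Xi)\le\eta(\Gamma)$ for all $m$.
\end{enumerate}
The choice $\Xi=\Gamma$ is a refinement. All conditions are closed under weak convergence, so refinements form a compact set. We fix one that maximizes the continuous functional
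\[
\Phi=\sum_m2^{-m}\,\E\tr\Xi_m^2 .
\]

We realize the pair as in Section~\ref{sec:chains}, with $\F_U$ now generated by both components. By condition 1 and linearity of the Born rule, the process $(\Gamma_m,\phi_m)_m$ keeps its original law, and
\begin{equation}\label{eq:cond}
\E[\Xi_m\mid\Gamma_M,\phi_{m+1},\dots,\phi_M]=\Gamma_m .
\end{equation}
Write $\gamma_j=\lim_M\Xi_M|_j$ and, as before, $\sigma_j=\lim_M\Gamma_M|_j$. Passing to the limit in condition 1 gives $\E[\gamma_j\mid\sigma_j]=\sigma_j$. Condition 1 also gives $\E D(\Xi_m\|\Gamma_m)=\E S(\Gamma_m)-\E S(\Xi_m)$, where $D$ is the relative entropy. By condition 3 and Eq.~\eqref{eq:density},
\begin{equation}\label{eq:holevo}
\limsup_{m\to\infty}\frac{\E D(\Xi_m\|\Gamma_m)}m\le\mathcal I:=\E h(\sigma_1)-\E h(\gamma_1).
\end{equation}

\subsection{Free and bound qubits}

Call qubit $j$ \emph{free} if $\Xi_U$ is a product between $j$ and the rest for every $U\ni j$. Otherwise call it \emph{bound}. Denote the two sets by $\Free$ and $\Bd$. A factorization survives the measurement of other qubits, with the same factor on $j$. So both sets are $\F_\infty$-measurable, the factor on a free qubit is $\gamma_j$, and
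\[
\Xi_m=\Xi_{\Bd\cap[m]}\otimes\gamma_{\Free\cap[m]} .
\]

\begin{lemma}\label{lem:algebra}
Let $0\preceq\xi'\preceq\xi\ne0$. Suppose that $\xi'(\phi_1)$ is a multiple of $\xi(\phi_1)$ for $\mu$-almost every outcome on qubit 1. Then either $\xi'$ is a multiple of $\xi$, or $\xi$ is a product between qubit 1 and the rest.
\end{lemma}
\begin{proof}
Put $s=\tr\xi(\phi)$ and $s'=\tr\xi'(\phi)$. By analyticity, $s\,\xi'(\phi)=s'\,\xi(\phi)$ is a polynomial identity in the entries of $\bra\phi$ and $\ket\phi$, viewed as four independent variables. If $s'$ is a constant multiple of $s$, the first alternative holds. Otherwise $\xi|_1$ has rank two, since $\xi'|_1\preceq\xi|_1$. The bilinear form $s$ is then irreducible and does not divide $s'$. It therefore divides every entry of $\xi(\phi)$. Comparing degrees, $\xi(\phi)$ is $s$ times a constant matrix.
\end{proof}

\begin{lemma}\label{lem:bound}
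The bound qubits have no entropy density: $\E S(\Xi_{\Bd\cap[m]})=o(m)$.
\end{lemma}
\begin{proof}
If qubit 1 is free, then $\ell(\Xi_l)=S(\gamma_1)$. Hence
\[
\E S(\Xi_{\Bd\cap[m]})=\E S(\Xi_0)+\sum_{l\le m}\E\big[\mathbf 1\{1\in\Bd\}\,\ell(\Xi_l)\big],
\]
and we must show that the summand tends to zero. The idea is that information held by $E$ about a bound qubit would allow a further decomposition.

\emph{Step 1: from information to a splitting.} For a state $\xi$, let
\[
d(\xi)=\max_P\big\|\xi^{1/2}(P-\tr\xi P)\,\xi^{1/2}\big\|_1 ,
\]
where $P$ ranges over the three Pauli operators on qubit 1. Let $\pi$ be a purification of $\xi$. Expanding qubit 1 in the Pauli basis gives $\|\pi_{1E}-\pi_1\otimes\pi_E\|_1\le3d(\xi)$. The conditional entropy of a qubit is uniformly continuous in trace norm, independently of the dimension of $E$~\cite{AF}. Since $\ell(\xi)\le I(1:E)_\pi$, it suffices to show
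\begin{equation}\label{eq:dgoal}
\E\big[\mathbf 1\{1\in\Bd\}\,d(\Xi_M)\big]\longrightarrow0\qquad(M\to\infty).
\end{equation}
Take the first maximizing $P$. Let $\Pi$ project onto the positive part of the traceless operator in $d(\xi)$, and put $\xi'=\xi^{1/2}\Pi\xi^{1/2}$. Then $0\preceq\xi'\preceq\xi$, and testing against $P$ gives
\begin{equation}\label{eq:split}
\big\|\xi'|_1-(\tr\xi')\,\xi|_1\big\|_1\ge d(\xi)/2 .
\end{equation}
The map $\xi\mapsto\xi'$ is measurable and commutes with permutations of the other qubits.

\emph{Step 2: the splitting becomes trivial.} Apply this map to $\Xi_M$. For $U\subseteq[M]$, put
\[
\Xi'_U=\frac{\Xi'_M(\phi_{[M]\setminus U})}{\tr\Xi_M(\phi_{[M]\setminus U})},
\]
so that $0\preceq\Xi'_U\preceq\Xi_U$. Choose a sequence $M\to\infty$ that attains the $\limsup$ in Eq.~\eqref{eq:dgoal}, and along which the law of $(\Gamma_m,\Xi_m,\Xi'_m)$ converges for each $m$. The limiting laws are consistent under measurement and invariant under permutations that fix qubit 1.

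In this limit, we define a new pair on the qubits $2,3,\dots$. For $U=\{2,\dots,m\}$, choose one of $\Xi'_U$ and $\Xi_U-\Xi'_U$ with probability equal to its trace. Let $\Xi^\star_U$ be its normalization. We check that $(\Gamma_U,\Xi^\star_U)$ is a refinement.

Condition 1 holds because $\Xi^\star_U$ averages to $\Xi_U$. Condition 2 holds because choosing a branch and measuring a qubit commute: in either order, branch $\xi'$ and outcome $\phi$ have joint density $\tr\xi'(\phi)$. For condition 3, a splitting into two branches lowers the mean entropy by at most $\log2$, so the entropy density is unchanged. By concavity it does not raise the mean of $h$. Equation~\eqref{eq:density} then gives $\eta(\Xi^\star)\le\eta(\Xi)\le\eta(\Gamma)$.

Purity is strictly convex and $\Phi$ is maximal. Therefore $\Xi'_U$ is almost surely a multiple of $\Xi_U$. By Lemma~\ref{lem:algebra}, in the limit $\Xi'_m=(\tr\Xi'_m)\Xi_m$ whenever qubit 1 does not factor out of $\Xi_m$.

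\emph{Step 3: conclusion.} At finite $M$, we have $\E[\Xi'_m\mid\F_M]=\Xi'_M|_{A\cup[m]}$. With Eq.~\eqref{eq:split}, this gives
\[
\tfrac12d(\Xi_M)\le\E\Big[\|\Xi'_m-(\tr\Xi'_m)\Xi_m\|_1+\big\|\Xi_m|_1-\Xi_M|_1\big\|_1\,\Big|\,\F_M\Big].
\]
Let $f$ be a continuous $[0,1]$-valued function of $\Xi_m$ that vanishes when qubit 1 factors out. By Step 2, $\E[f\,\|\Xi'_m-(\tr\Xi'_m)\Xi_m\|_1]\to0$ along our sequence. Since $\{1\in\Bd\}\in\F_M$,
\[
\limsup_M\tfrac12\E\big[\mathbf 1\{1\in\Bd\}\,d(\Xi_M)\big]\le2\E\big[\mathbf 1\{1\in\Bd\}(1-f)\big]+\E\big\|\Xi_m|_1-\gamma_1\big\|_1 .
\]
Let $f$ increase to the indicator that qubit 1 does not factor out of $\Xi_m$. Then let $m\to\infty$. The right side tends to zero.
\end{proof}

\subsection{The decomposition preserves the background}

\begin{lemma}\label{lem:same}
Almost surely $\gamma_j=\sigma_j$. Consequently $\E D(\Xi_m\|\Gamma_m)=o(m)$.
\end{lemma}
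\begin{proof}
If the backgrounds differed, slightly favoring the bases that distinguish them would extract more information than Eq.~\eqref{eq:holevo} allows. Let $e_j(\phi)\ge0$ be the relative entropy between the outcome distributions of $\gamma_j$ and $\sigma_j$ in the basis $\{\phi,\phi^\perp\}$. Since $\E[\gamma_1\mid\sigma_1]=\sigma_1$, we have $\mathcal I=\E\int e_1\,d\nu$. For $0<\epsilon<1/2$, put
\[
\hat e_j=\frac{e_j}{1+e_j},\qquad\tau_j=1+\epsilon\Big(\hat e_j-\int\hat e_j\,d\nu\Big).
\]
The function $\tau_j$ is $\F_\infty$-measurable, depends only on the basis, and has mean one. So $\tau_j\mu$ defines a measurement. Let $\PP^\epsilon=\prod_{j\le m}\tau_j(\phi_j)\cdot\PP$, under which the first $m$ qubits are measured in this way. Only the law of the bases has changed, so
\[
D(\PP^\epsilon\|\PP)=m\,\E\int\tau_1\log\tau_1\,d\nu\le m\epsilon^2 .
\]
By data processing,
\begin{equation}\label{eq:dpi}
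\E D(\Xi_m\|\Gamma_m)\ge\E^\epsilon\log\tr\Xi_m(\phi_{[m]})-\E^\epsilon\log\tr\Gamma_m(\phi_{[m]}).
\end{equation}
By subadditivity of entropy, the first term is at least $m\,\E\int\xi\log\xi\;\tau_1\,d\mu$, where $\xi=(\Xi_m|_1)(\phi)$.

For the second term, fix $0<\delta<1$. Let $J$ be the largest $l$ with $\|\Gamma_l|_l-\sigma_l\|_1>\delta$, or zero if there is none. Equation~\eqref{eq:G1} gives $\E2^J<\infty$. The variational formula for relative entropy then gives $\E^\epsilon J\le m\epsilon^2/\log2+C_\delta$. By the chain rule,
\[
\log\tr\Gamma_m(\phi_{[m]})=\sum_{l\le m}\log(\Gamma_l|_l)(\phi_l)\le\sum_{l\le m}\log\big(\sigma_l(\phi_l)+\delta\big)+J\log(1/\delta).
\]
Insert both bounds in Eq.~\eqref{eq:dpi}, divide by $m$, and let $m\to\infty$. Using Eq.~\eqref{eq:holevo},
\[
\mathcal I\ge\E\int\gamma_1(\phi)\log\frac{\gamma_1(\phi)}{\sigma_1(\phi)+\delta}\,\tau_1\,d\mu-\epsilon^2\log_2(1/\delta).
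\]
Removing $\delta$ from the denominator changes the integral by at most $2\E\int\sigma_1(\phi)\log(1+\delta/\sigma_1(\phi))\,d\mu\le4\delta$. Without $\delta$, it equals $\E\int e_1\tau_1\,d\nu=\mathcal I+\epsilon\,\E\,\mathrm{Cov}_\nu(e_1,\hat e_1)$. Therefore
\[
\epsilon\,\E\,\mathrm{Cov}_\nu(e_1,\hat e_1)\le4\delta+\epsilon^2\log_2(1/\delta).
\]
Take $\delta=\epsilon^2$ and let $\epsilon\to0$. Since $\hat e_1$ is a strictly increasing function of $e_1$, we conclude that almost surely $e_1$ is constant $\nu$-almost everywhere.

If $\sigma_1$ is pure, then $\gamma_1=\sigma_1$ already. Otherwise $e_1$ is continuous on the sphere and real-analytic away from at most two points. Being constant on an open set, it is constant everywhere. It vanishes at any $\phi$ with $\gamma_1(\phi)=\sigma_1(\phi)$, and such a $\phi$ exists. So $e_1\equiv0$ and $\gamma_1=\sigma_1$. The second claim follows from Eq.~\eqref{eq:holevo}, as now $\mathcal I=0$.
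\end{proof}

\subsection{Proof of Proposition~\ref{prop:rigid}: There are no bound qubits}

Let $p$ be the density of $\Bd$, and suppose $\PP(p>0)>0$. Fix a small $\alpha>0$, put $r=\lfloor\alpha m\rfloor$, and let $m\to\infty$. We will choose sets $U\subseteq[m]$ using only $\F_m$ and independent randomness. Measuring a qubit does not increase the mean entropy or the mean relative entropy. So Lemmas~\ref{lem:bound} and~\ref{lem:same} give, for any such choice,
\begin{equation}\label{eq:small}
\E D(\Xi_U\|\Gamma_U)=o(m),\qquad\E S(\Xi_U)=o(m)\ \text{ if }U\subseteq\Bd .
\end{equation}
We also use that for any two states $\xi,\xi'$,
\begin{equation}\label{eq:top}
0\le-\log\|\xi'\|_\infty\le-\tr\xi\log\xi'=S(\xi)+D(\xi\|\xi').
\end{equation}

\emph{Case 1: $\PP(p\ge1/2)>0$.} The event $|\Bd\cap[m]|\ge(\frac12-\alpha)m$ has probability bounded away from zero. On this event, choose a uniformly random $r$-subset $R$ of $\Bd\cap[m]$. By Eqs.~\eqref{eq:small} and~\eqref{eq:top} and Markov's inequality, $\|\Gamma_R\|_\infty>e^{-\alpha r}$ with probability at least some $c>0$, for all large $m$.

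Each $r$-subset of $[m]$ is chosen with conditional probability at most $(\frac12-2\alpha)^{-r}\binom mr^{-1}$. Summing Eq.~\eqref{eq:G2} over the subsets gives
\[
c\le C\Big(\frac{\lambda\,e^{(k+2)\alpha}}{1/2-2\alpha}\Big)^r .
\]
Since $\lambda<1/2$, the right side tends to zero for small $\alpha$. This is a contradiction.

\emph{Case 2: $\PP(0<p<1/2)>0$.} A bound qubit has a mixed background. So there is $u>0$ such that, with positive probability, $p<1/2$ and the set $\Bd'=\{j\in\Bd:\|\sigma_j\|_\infty\le e^{-u}\}$ has density greater than $2u$. Take $\alpha<u$. The event
\[
|\Free\cap[m]|\ge m/2,\qquad|\Bd'\cap[m]|\ge2um
\]
has probability bounded away from zero. On this event, choose uniformly an $r$-subset $R$ of $\Free\cap[m]$ and an $l$-subset $T$ of $\Bd'\cap[m]$, where $l=\lceil\alpha r\rceil$.

Because $R$ is free, $\Xi_{R\cup T}|_T=\Xi_T|_T$, which has entropy at most $S(\Xi_T)+\log\dim A$. Apply Eqs.~\eqref{eq:small} and~\eqref{eq:top} to the marginals on $T$. With probability at least some $c>0$, we find $\|\Gamma_{R\cup T}|_T\|_\infty>2e^{-ul}$. As $\|\sigma_T\|_\infty\le e^{-ul}$, this implies $\|\Gamma_{R\cup T}|_T-\sigma_T\|_1>e^{-ul}$.

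Each pair $(R,T)$ is chosen with conditional probability at most $(\frac12-\alpha)^{-r}u^{-l}\binom mr^{-1}\binom ml^{-1}$. Summing Eq.~\eqref{eq:G1} over disjoint pairs gives
\[
c\le C\Big(\frac{\lambda}{1/2-\alpha}\Big)^r\Big(\frac{Ce^{(k+2)u}}u\Big)^l .
\]
For small $\alpha$ the right side again tends to zero, a contradiction.

Hence $\Bd$ is almost surely empty, and $\Xi_m=\Xi_0\otimes\sigma_{[m]}$. The $\sigma$-fields in Eq.~\eqref{eq:cond} increase with $M$, and their limit determines $\sigma_{[m]}$. Letting $M\to\infty$ there gives $\Gamma_m=\Gamma_m|_A\otimes\sigma_{[m]}$. Measuring a qubit then leaves the factor on $A$ unchanged. So that factor is independent of $m$ and equals $\sigma_A$. \hfill$\square$

\section{Gaussianity of the post-measurement state}\label{sec:main}

In this section, we prove Theorem~\ref{thm:main}, returning to the notation of Section~\ref{sec:flip}.

Suppose first that all $\sigma_j$ are pure. Then $\Psi_M=\Psi_0\otimes\sigma_{[M]}$ for all $M$. So $\Psi_M$ equals its background, and both parts of the theorem are immediate. Otherwise, almost surely $t\ge t_0$ for some rational $b,t_0>0$. It therefore suffices to work on one such event. There, Lemma~\ref{lem:flip} and Proposition~\ref{prop:rigid} give, $\PP$-almost surely,
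\begin{equation}\label{eq:white}
\tilde\Gamma_U=(\tr\tilde\Gamma_U)\,\rho_U\quad\text{for all finite }U .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}(a): A Stein identity}

Under $\QQ$, define the rescaled vectors
\[
g_U=\sqrt{t/\tr\tilde\Gamma_U}\;\ket{\Psi_U},\qquad v^a=\sqrt{t/\tr\tilde\Gamma_U}\;w^a_U .
\]
By Eq.~\eqref{eq:mean}, for bounded measurable $f$,
\begin{equation}\label{eq:bias}
\E\big[f(\Psi_U)\mathbf 1\{\tr\tilde\Gamma_U>0\}\mid\F_\infty\big]=\E_\QQ\big[\|g_U\|^2f(\Psi_U)\mid\F_\infty\big].
\end{equation}
In particular $\E_\QQ[\|g_U\|^2\mid\F_\infty]\le1$. We will show that $g_U$, multiplied by an independent uniform phase, is Gaussian with covariance $\rho_U$ under $\QQ(\,\cdot\mid\F_\infty)$. Taking $f=1$ in Eq.~\eqref{eq:bias} then shows that $\tr\tilde\Gamma_U>0$ almost surely. Equation~\eqref{eq:bias} becomes the definition of $\Scr_{\rho_U}$.

\emph{One qubit.} Fix an active $a\notin U$ and condition on $\F_{U\cup a}$. By Eq.~\eqref{eq:white}, the $\QQ$-law of $\phi_a$ is $\sigma_a(\phi)\,d\mu$, which is $q_a\kappa\,d^2z$ on the disc. By Eqs.~\eqref{eq:consistent} and~\eqref{eq:white}, up to a common phase,
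\[
g_U=g(z):=\frac{y(z)}{\sqrt{q_a}},\qquad v^a=v(z):=\frac{\partial_zy-(\partial_z\log q_a)\,y}{\sqrt{q_a}},
\]
where $y(z)=(\bra0+z\bra1)\,g_{U\cup a}$ is holomorphic. Writing $L=\partial_z\log q_a$, we find
\[
\partial_zg=v+\tfrac12Lg,\qquad\partial_{\bar z}g=-\tfrac12\bar Lg,\qquad\partial_{\bar z}v=-K_ag-\tfrac12\bar Lv .
\]
Let $G$ be a smooth, compactly supported, phase-invariant function. Write $G_i=\partial G/\partial g_i$ and $G_{\bar j}=\partial G/\partial\bar g_j$. Phase invariance means $\sum_jg_jG_j=\sum_j\bar g_jG_{\bar j}$. This identity and its $g_i$-derivative cancel all terms containing $L$ or $\bar L$, leaving
\[
\partial_zG(g)=\sum_iv_iG_i,\qquad
\partial_{\bar z}\partial_zG(g)=\sum_{i,j}v_i\bar v_jG_{i\bar j}-K_a\sum_ig_iG_i .
\]
The identity $\int\partial_{\bar z}\big(\theta\,\partial_zG(g)\big)d^2z=0$ now yields
\begin{equation}\label{eq:stein1}
\E_\QQ\Big[\beta_a\sum_{i,j}v^a_i\bar v^a_jG_{i\bar j}-\beta_aK_a\sum_ig_iG_i+\beta_a'\sum_iv^a_iG_i\ \Big|\ \F_\infty\Big]=0 .
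\end{equation}
This holds trivially for inactive $a$ as well.

\emph{Averaging over qubits.} We have $\avg_a\beta_aK_a=t$ and, by Eq.~\eqref{eq:white}, $\avg_a\beta_av^av^{a\dagger}=t\rho_U$. The convergence holds in $L^1(\QQ)$, because the density of $\QQ$ cancels the factor $1/\tr\tilde\Gamma_U$.

For the last term, let $x_U=\avg_a\beta'_aw^a_U$, which converges in $L^2(\PP)$. Cauchy--Schwarz and $|\beta_a'|^2\le C\beta_a$ give $\|x_V\|^2\le C\|\tilde\Gamma_V\|_\infty$. By Eq.~\eqref{eq:consistent}, $\E[\|x_U\|^2\mid\F_V]=\|x_V\|^2$ for $V\supseteq U$. Hence
\[
\E\big[\|x_U\|^2\mid\F_\infty\big]\le Ct\,\|\rho_V\|_\infty .
\]
The right side tends to zero as $V$ grows, since infinitely many qubits are active. So $x_U=0$, and the averages of $\beta'_av^a$ tend to zero in $L^2(\QQ)$.

Averaging Eq.~\eqref{eq:stein1} over $a$ and dividing by $t$, we obtain
\begin{equation}\label{eq:stein}
\E_\QQ\Big[\sum_{i,j}(\rho_U)_{ij}G_{i\bar j}-\tfrac12\sum_i\big(g_iG_i+\bar g_iG_{\bar i}\big)\ \Big|\ \F_\infty\Big]=0 .
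\end{equation}

\emph{Solving the identity.} Once $g_U$ is given a uniform phase, Eq.~\eqref{eq:stein} holds without phase invariance of $G$, as one sees by averaging $G$ over phases. The finite second moment allows us to remove the compact support for $G=\exp(2is\,\mathrm{Re}\braket{x|g})$, with $x$ a fixed vector. Its conditional mean $c(s)$ then obeys
\[
c'(s)=-2s\bra x\rho_U\ket x\,c(s).
\]
So $c(s)=\exp(-s^2\bra x\rho_U\ket x)$, which is the characteristic function of the complex Gaussian with covariance $\rho_U$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}(b): Fixed measurement bases}

The bases of qubits $m+1,\dots,M$ are independent of $\F_M$. Averaged over these bases, $W(\mathcal E_M,\Scr_{\bar\rho_M})$ is a continuous function of $\Psi_M$. We may therefore evaluate the limit $n\to\infty$ in the chain.

Condition on $\F_\infty$ and on these bases. By part (a), $\Psi_M$ comes from a Gaussian $g$ with covariance $\rho_m\otimes\sigma$, where $\sigma=\sigma_{m+1}\otimes\dots\otimes\sigma_M$. For each outcome string $x$, let $g_x=\bra xg$. For a continuous function $f$ on pure states, put
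\[
H(v)=\|v\|^2\big(f(v/\|v\|)-\E_{\Scr_{\rho_m}}f\big).
\]
The Scrooge weight $\|g\|^2$ cancels the normalization of the Born probabilities. So the mean of $|\E_{\mathcal E_M}f-\E_{\Scr_{\rho_m}}f|$ equals the unweighted Gaussian mean of $|\sum_xH(g_x)|$.

Each $g_x$ has covariance $\bra x\sigma\ket x\rho_m$, and the cross-covariances are $\bra x\sigma\ket{x'}\rho_m$. The function $H$ is homogeneous of degree two, centered, and phase-invariant. Its Hermite expansion therefore starts at degree two, and Mehler's formula gives $|\E H(g_x)H(g_{x'})|\le C_f|\bra x\sigma\ket{x'}|^2$. Thus
\[
\E\Big|\sum_xH(g_x)\Big|\le\big(C_f\tr\sigma^2\big)^{1/2}\longrightarrow0\qquad(M\to\infty),
\]
because infinitely many qubits are active. A finite net of Lipschitz functions gives $\E W(\mathcal E_M,\Scr_{\rho_m})\to0$. Finally, $\bar\rho_M=\Psi_M|_{A\cup[m]}\to\rho_m$, and $\rho\mapsto\Scr_\rho$ is continuous. \hfill$\square$

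\section{Sharpness of the threshold}

In this section, we prove the three parts of Theorem~\ref{thm:sharp}.

\subsection{Proof of Theorem~\ref{thm:sharp}(a): Necessity}

Condition on $\F_\infty$, and let $g$ be Gaussian with covariance $\rho_r$. Then
\[
Y:=(gg^\dagger)|_1=\sum_ia_i\,y_iy_i^\dagger ,
\]
where the $a_i$ are the eigenvalues of $\sigma_A\otimes\sigma_2\otimes\dots\otimes\sigma_r$, and the $y_i$ are independent Gaussians with covariance $\sigma_1$. The Marcinkiewicz--Zygmund inequality gives $\E\|Y-\sigma_1\|_1^{2k}\le C_k(\sum_ia_i^2)^k$. Also $\|Y/\tr Y-\sigma_1\|_1\le2\|Y-\sigma_1\|_1$ and $\E\|g\|^4\le2$. Removing the Scrooge weight by Cauchy--Schwarz,
\begin{equation}\label{eq:necessary}
\E\big[\|\Psi_r|_1-\sigma_1\|_1^k\mid\F_\infty\big]\le C_k\prod_{j=2}^r(\tr\sigma_j^2)^{k/2}.
\end{equation}
If $\tr\sigma_j^2\le c<1$, then $\Lambda\le c^{k/2}$ for every $k$, so $\Lambda=0$. \hfill$\square$

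\subsection{Proof of Theorem~\ref{thm:sharp}(b): Two clusters}

Measuring part of a Haar-random state leaves a Haar-random state. In the limit, each labeled qubit lies in either half independently with probability $1/2$. Apply Eq.~\eqref{eq:necessary} to the half containing qubit 1, and average over its binomial size:
\[
\E\|\Psi_r|_1-I/2\|_1^k\le C_k\Big(\frac{1+2^{-k/2}}2\Big)^{r-1}.
\]
Hence $\sigma_j=I/2$ and $\Lambda\le1/2$. The state $\Psi_2$ is a product with probability $1/2$, so it is not Haar-random. Theorem~\ref{thm:main} then forces $\Lambda=1/2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sharp}(c): Determinantal states}

Let $B_1,\dots,B_m$ be independent $m\times2$ matrices of standard complex Gaussians. Define a vector $\psi$ on $m$ qubits by
\[
\braket{x|\psi}=\det\big(B_1\ket{x_1},\dots,B_m\ket{x_m}\big).
\]
This is a Slater determinant of $m$ spinful fermions on $m$ sites, projected onto one fermion per site. Let $\Psi_m$ be its direction, with the law reweighted by $\|\psi\|^2$.

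An outcome on qubit $m$ replaces the last column by a Gaussian vector $v$. Up to a phase, the determinant becomes $\|v\|$ times the determinant of the other columns projected onto $v^\perp$. These projections are standard Gaussians, independent of $v$. So the $\Psi_m$ form a chain, which is its own thermodynamic limit. The vectors $\psi$ lie in a polynomial image of $\mathbb C^{2m^2}$. This is a null cone in $\mathbb C^{2^m}$ for $m\ge7$.

It remains to bound the marginal. For $x=(x_2,\dots,x_m)$, let $c_x$ be the vector of cofactors of the first column. Put $N=\sum_xc_xc_x^\dagger$. Given $N$, the marginal $(\psi\psi^\dagger)|_1$ has the form $\sum_ia_iy_iy_i^\dagger$, where the $a_i$ are the eigenvalues of $N$ and the $y_i$ are independent standard Gaussians. The weight $\|\psi\|^2$ cancels the normalization, so
\[
\E\|\Psi_m|_1-I/2\|_1\le C\,\frac{(\E\tr N^2)^{1/2}}{\E\tr N},
\]
with unweighted expectations on the right.

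Let $x,x'$ differ in $d$ places. The squared volume of their shared columns is a product of independent Gamma variables of shapes $d+2,\dots,m$. Its second moment is $(m+1)/(d+2)$ times its squared mean. For $d\ge1$, the remaining columns give two independent isotropic cofactor vectors in the $(d+1)$-dimensional complement. Therefore
\[
\frac{\E|\braket{c_x|c_{x'}}|^2}{(\E\|c_x\|^2)^2}=\frac{m+1}{(d+1)(d+2)},
\]
which also holds for $d=0$. Averaging over $d\sim\mathrm{Bin}(m-1,\frac12)$ gives $\E\tr N^2/(\E\tr N)^2\le4/m$. \hfill$\square$

\section{Consequences for output distributions}

In this section, we derive the two corollaries from Theorem~\ref{thm:main}.

\subsection{Proof of Corollary~\ref{cor:gse}: The generalized Scrooge ensemble}

It suffices to argue along an arbitrary thermodynamic limit. Let $r\ge2$, and let $X$ be the ratio of outcome probabilities outside $A\cup[r]$. Given these outcomes, let $\xi$ and $\xi^\omega$ be the conditional states in $\Psi^{(n)}$ and $\omega^{(n)}$ of either qubit 1 or $A$. Put $Z=\|X\xi-\xi^\omega\|_1$.

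By Eq.~\eqref{eq:IC}, Jensen's inequality and Eq.~\eqref{eq:central}, we have $\limsup_n\E_\omega Z^k\le C\lambda^r$. Also $|X-1|\le Z$ and $\|\xi-\xi^\omega\|_1\le2\min(1,Z)$. With outcomes drawn from $\Psi^{(n)}$, this gives
\begin{equation}\label{eq:compare}
\E_\Psi\|\xi-\xi^\omega\|_1^k\le2^k\,\E_\omega\big[(1+Z)\min(1,Z)^k\big]\le2^{k+1}\E_\omega Z^k .
\end{equation}
By stability, $\|\omega_r|_1-\omega_{r+1}|_1\|_1\to0$ in probability under $\omega^{(n)}$. The same holds under $\Psi^{(n)}$, because $X$ is bounded in $L^k$ with $k>1$. Equation~\eqref{eq:compare} for qubit 1 now gives $\lim_n\E D_r^k\le C\lambda^r$. So Theorem~\ref{thm:main} applies.

The full projected ensemble on $A$ is the mixture of the $\mathcal E_M$, with $m=0$, over the outcomes outside $[M]$. We modify it in four steps:
\begin{enumerate}
\item replace $\mathcal E_M$ by $\Scr_{\Psi_M|_A}$, using Theorem~\ref{thm:main}(b);
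\item replace $\Psi_M|_A$ by $\omega_M|_A$, using Eq.~\eqref{eq:compare} for $A$;
\item replace the outcome probabilities by those of $\omega^{(n)}$, using Eq.~\eqref{eq:central};
\item replace $\omega_M|_A$ by $\omega_0=\omega_{A|x}$, using stability.
\end{enumerate}
The distance $W$ is convex, and $\rho\mapsto\Scr_\rho$ is uniformly continuous. So the mean cost of each step vanishes as $n\to\infty$ and then $M\to\infty$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:cmi}: Conditional mutual information}

The quantity in question is the mean mutual information between the outcomes on $T$ and $T'$ in the state $\Psi_{T\cup T'}$, measured in independent bases. This is continuous in the state, so it can be evaluated in the limit. By Theorem~\ref{thm:main}(a), the state has conditional law $\Scr_{\sigma_T\otimes\sigma_{T'}}$.

We use Theorem~3 of Ref.~\cite{MS} with a trivial middle system. It states that the mean mutual information for this ensemble, in any fixed product basis, is $Q(\sigma_T)+Q(\sigma_{T'})-Q(\sigma_T\otimes\sigma_{T'})$. It also states that this equals $(1-\gamma_{\rm E})/\ln2$ bits, up to $\mathcal O(\tr\sigma_T^2+\tr\sigma_{T'}^2)$. Averaging over the background completes the proof. \hfill$\square$

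\end{document}
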